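\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\ud{{\rm d}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\K{\mathbb{K}}
\def\PP{\mathbb{P}}
\def\Sph{\mathbb{S}}
\def\OO{\mathcal{O}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cV{\mathcal{V}}
\def\db{\bar\partial}
\def\bX{\overline{X}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Spec}{Spec}

\begin{document}

\title{A classification of the closed orientable algebraic surfaces with a polynomial Helmholtz--Hodge decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
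On the sphere, the Helmholtz--Hodge decomposition of a polynomial tangent field is polynomial, and so it can be computed exactly from finite linear systems. We find all closed, connected, orientable algebraic surfaces in $\R^N$, with a polynomial metric, that share this property. No bound on the degree of the output is assumed. They are the round spheres and flat tori whose polynomials are their band-limited functions. In $\R^3$ with the induced metric, only the round sphere remains. We also classify the surfaces of this class on which the scalar potentials lie in the normalized polynomial ring. None has genus two or more, but on $\Sph^2$ the metrics with polynomial potentials are dense near the round one.
\end{abstract}

\section{The Helmholtz--Hodge decomposition}

Let $\Sigma$ be a closed, connected, oriented surface with a Riemannian metric $g$, and let $J$ rotate its tangent planes through a right angle. On the unit sphere, $J=\bs{e_r}\times$.

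\begin{theorem}[The Helmholtz--Hodge decomposition~\cite{Bhatia}]
Every smooth tangent field on $\Sigma$ is a sum
\begin{equation}\label{eq:HHD}
\bs{V}=\nabla V^s+J\nabla V^t+\bs{V}^h
\end{equation}
of a spheroidal, a toroidal and a harmonic component. The components are unique, and the potentials $V^s$ and $V^t$ are unique up to constants.
\end{theorem}

Molina and Slevinsky~\cite{MS} compute the Helmholtz--Hodge decomposition (HHD) of a field of degree $n$ on $\Sph^2$ in $\OO(n^2)$ operations, by inverting Eq.~\eqref{eq:HHD} as a family of banded linear systems. There is no truncation error, because a polynomial field on the sphere has polynomial components and potentials. The tensor calculus of Vasil et al.~\cite{Vasil} is exact for the same reason. On other surfaces the HHD is approximated, for example by pseudospectral methods in genus one~\cite{IG} or by integral equations~\cite{ONeil}.

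This leaves open whether the sphere is really exceptional. Firstly, polynomials of degree $n$ have $\OO(n^2)$ degrees of freedom on every algebraic surface, and orthogonal bases are known on some of these~\cite{OX}. Secondly, the potentials might be polynomials of much higher degree than the field, so the failure of a square or barely-overdetermined system proves nothing. Thirdly, the HHD in a \emph{solid} ellipsoid does preserve polynomials~\cite{BR}, so a lack of symmetry is not in itself an obstruction.

We settle the question for closed orientable algebraic surfaces with polynomial metrics, in any codimension, without any hypothesis on degrees. Polynomial \emph{components} force $\Sigma$ to be a round sphere or a flat torus (Theorem~\ref{theorem:components}). Polynomial \emph{potentials} force it to be, after normalization, of one of two explicit types, of genus zero or one (Theorem~\ref{theorem:potentials}). On every other surface of the class the failure has infinite codimension. The first type is unexpectedly large. It contains metrics that are dense near the round one (Theorem~\ref{theorem:dense}).

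The question is a counterpart, for closed surfaces, of the conjecture of Khavinson and Shapiro~\cite{KS} that only ellipsoids solve every polynomial Dirichlet problem by a polynomial; see Render~\cite{Render}. Bakry, Orevkov and Zani~\cite{BOZ} classify planar diffusion operators with polynomial eigenfunctions, assuming that the degree is preserved. The closest work in method is Cerveau's study of surjective derivations of $\C[x,y]$ by means of foliations~\cite{Cerveau}; see also~\cite{GMM}. We do not use these results, and we know of no earlier classification for closed surfaces. Our tools are from the birational theory of foliations~\cite{Brunella}. The extraction of a vector field on a finite cover in Lemma~\ref{lemma:torus} follows McQuillan's treatment of Kodaira dimension zero~\cite{McQuillan}. Theorem~\ref{theorem:dense} uses the approximation method of Anders\'en--Lempert and Forstneri\v c--Rosay~\cite{AL,FR}.

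\section{Polynomials on algebraic surfaces}

From now on, $\Sigma\subset\R^N$ is a compact, connected, oriented, real-analytic surface without boundary. Let $\cP$ be the ring of restrictions to $\Sigma$ of polynomials in $x_1,\ldots,x_N$ with complex coefficients. It is an integral domain, with field of fractions $\K_0$. We make two standing assumptions.
\begin{enumerate}
\item The surface is \emph{algebraic}: $\K_0$ has transcendence degree two. Equivalently, the polynomials of degree at most $n$ span a space of dimension $\OO(n^2)$ on $\Sigma$.
\item The metric is \emph{polynomial}: $g=\sum g_{ij}\,\ud x_i\,\ud x_j$ with real $g_{ij}\in\cP$. The metric induced by $\R^N$ is the main example.
\end{enumerate}
Let $\cV$ be the $\cP$-module of tangent fields whose Cartesian components are in $\cP$. It has rank two. For $\bs{V}\in\cV$, the form $\bs{V}^\flat=g(\bs{V},\cdot)$ lies in $\cP\,\ud\cP$, the span of the forms $a\,\ud b$ with $a,b\in\cP$.

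The \emph{normalization} $\cA$ is the integral closure of $\cP$ in $\K_0$. It is a finite $\cP$-module, closed under conjugation. Its elements are real-analytic on $\Sigma$, since rings of convergent power series are integrally closed. If the complex Zariski closure of $\Sigma$ is nonsingular, then $\cA=\cP$.

The metric makes $\Sigma$ a Riemann surface. In a holomorphic coordinate $z$, the Hodge star satisfies $*\ud\bar z=i\,\ud\bar z$. With $\omega=\bs{V}^\flat$ and $h=(\bs{V}^h)^\flat$, Eq.~\eqref{eq:HHD} becomes
\begin{equation}\label{eq:dbar}
\omega=\db(V^s+iV^t)+\partial(V^s-iV^t)+h.
\end{equation}

Our first model is the complex quadric with one of its rulings,
\begin{equation}
Q=\{\xi\in\C^3:\xi_1^2+\xi_2^2+\xi_3^2=1\},\qquad \zeta=\frac{\xi_1+i\xi_2}{1-\xi_3}=\frac{1+\xi_3}{\xi_1-i\xi_2}.
\end{equation}
The map $\zeta:Q\to\PP^1$ is a bundle of affine lines, and on $\Sph^2$ it is the stereographic projection. We say that $\Sigma$ is of \emph{spherical type} if $\cA$ is generated by three complex-valued functions with $\xi_1^2+\xi_2^2+\xi_3^2=1$ for which $\zeta$ maps $\Sigma$ biholomorphically onto $\PP^1$. In that case $\Spec\cA=Q$.

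We say that $\Sigma$ is of \emph{toral type} if it is biholomorphic to a torus $\C/\Lambda$ in such a way that $\cA$ is the ring of trigonometric polynomials. This ring is spanned by the characters
\begin{equation}
e_\lambda=\exp(\lambda\bar z-\bar\lambda z),\qquad \partial_{\bar z}e_\lambda=\lambda e_\lambda,
\end{equation}
where $\lambda$ runs over a lattice in $\C$. In that case $\Spec\cA=(\C^*)^2$.

\section{An exact algorithm for the HHD}\label{section:algorithm}

On a surface of either type, every $\omega\in\cA\,\ud\cA$ has potentials in $\cA$. By Eq.~\eqref{eq:dbar} and conjugation, it suffices to find $u\in\cA$ for which $\omega^{0,1}-\db u$ is harmonic.
\begin{enumerate}
\item In the toral type, $\omega^{0,1}=\sum c_\lambda e_\lambda\,\ud\bar z$ is a finite sum, and $u=\sum_{\lambda\ne0}c_\lambda e_\lambda/\lambda$.
\item In the spherical type, write $\omega=\sum a_j(\xi)\,\ud\xi_j$ with polynomial $a_j$. The same expression defines a polynomial form on the real unit sphere. Its HHD there, computed for instance by~\cite{MS}, gives a polynomial $u(\xi)$ with
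\begin{equation}
(\omega-\ud u)\wedge\ud\zeta=0.
\end{equation}
This is an algebraic identity. It therefore holds on $Q$, and hence on $\Sigma$, where it says that $\omega^{0,1}=\db u$. The degree of $u$ in $\xi$ exceeds that of the $a_j$ by at most one.
\end{enumerate}

The Poisson equation is solved in the same way. In both types the forms of type $(1,0)$ are defined over $\K_0$, so the area form $\ud A$ is rational. It is regular on $\Spec\cA$, because its square is the determinant of $g$. The second homology of $\Spec\cA$ is generated by $\Sigma$. If $f\in\cP$ has mean zero, the algebraic de Rham theorem~\cite{Grothendieck} thus gives $f\,\ud A=\ud\omega$ with $\omega\in\cA\,\ud\cA$. The toroidal potential of $\omega$ solves $\Delta u=f$.

\section{On the surfaces that admit an exact HHD}

The converse is the main point. After complexification, $\db$ becomes differentiation along the curves $z=\mathrm{const}$, which foliate an affine surface. An exact HHD makes this derivative surjective up to a space of finite dimension. If the leaves are algebraic, they must then be affine lines, and we arrive at $Q$. Otherwise we compare dimensions by the Riemann--Roch theorem. The difficulty is that differentiation can cancel arbitrarily many leading terms along some of the curves at infinity. We show that these curves have a negative definite intersection matrix, so that they can be left out of the definition of the degree.

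The three theorems below are proved in Appendices~\ref{appendix:potentials}, \ref{appendix:components} and~\ref{appendix:dense}.

\begin{theorem}\label{theorem:potentials}
For a closed, connected, oriented algebraic surface $\Sigma$ with a polynomial metric, the following are equivalent.
\begin{enumerate}
\item[(a)] $V^s\in\cA$ for every $\bs{V}$ in some subspace of finite codimension in $\cV$.
\item[(b)] $V^s,V^t\in\cA$ for every $\bs{V}\in\cV$.
\item[(c)] The equation $\Delta u=f$ has a solution in $\cA$ for every $f\in\cP$ of mean zero.
\item[(d)] $\Sigma$ is of spherical or toral type.
\end{enumerate}
In particular, in genus two or more, the fields with a polynomial spheroidal potential have infinite codimension in $\cV$.
\end{theorem}

\begin{theorem}\label{theorem:components}
Under the same assumptions, the following are equivalent.
\begin{enumerate}
\item[(a)] $\nabla V^s\in\cV$ for every $\bs{V}\in\cV$.
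\item[(b)] All three components of every $\bs{V}\in\cV$ are in $\cV$.
\item[(c)] $(\Sigma,g)$ is isometric to a round sphere or a flat torus, and $\cP$ is exactly the linear span of the eigenfunctions of $\Delta$.
\end{enumerate}
For $\Sigma\subset\R^3$ with the induced metric, they hold if and only if $\Sigma$ is a round sphere.
\end{theorem}

The Clifford torus in $\R^4$ realizes the flat case. The next result shows that Theorem~\ref{theorem:potentials} has no similarly rigid form.

\begin{theorem}\label{theorem:dense}
On $\Sph^2\subset\R^3$, the polynomial metrics of spherical type are dense in a $C^\infty$ neighbourhood of the round metric. For each of them there is a constant $c$ such that every polynomial tangent field of degree $n\ge1$ has polynomial potentials of degree at most $cn$.
\end{theorem}

\appendix

\section{Proof of Theorem~\ref{theorem:potentials}}\label{appendix:potentials}

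Section~\ref{section:algorithm} shows that (d) implies (b) and (c), and clearly (b) implies (a). The divergence maps $\cV$ into a finitely generated $\cP$-submodule of $\K_0$. Hence there is a nonzero $q_0\in\cP$ with $\dv(q_0\bs{V})\in\cP$ for all $\bs{V}\in\cV$. So each of (a) and (c) implies the following hypothesis, which we assume throughout this appendix.
\begin{enumerate}
\item[(H)] For some nonzero $q_0\in\cP$, we have $V^s\in\cA$ on a subspace of finite codimension in $q_0\cV$.
\end{enumerate}

\paragraph{The complexification.}
Number the coordinates so that $\ud x_1\wedge\ud x_2\not\equiv0$, and write $\ud A=\rho\,\ud x_1\wedge\ud x_2$. Then $\rho^2\in\K_0$. Put $\K=\K_0(\rho)$, let $\cB$ be the integral closure of $\cP$ in $\K$, and let $X=\Spec\cB$. This is a normal affine surface. The elements of $\cB$ are real-analytic on $\Sigma$, so $\Sigma$ embeds in $X$. Conjugation defines an antiholomorphic involution $\sigma$ of $X$ that fixes $\Sigma$ pointwise.

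At a point of $\Sigma$, replace $\bar z$ by an independent variable $w$. This gives an immersion of a germ of $\C^2$ into $X$. It is an isomorphism of germs, because a normal variety is locally analytically irreducible. Thus $X$ is smooth along $\Sigma$, with local coordinates $(z,w)$.

The star operator preserves the space $\Omega_\K$ of rational $1$-forms, and splits it into lines $\Omega^{1,0}\oplus\Omega^{0,1}$. The first line defines an algebraic foliation $\cF$ of $X$, given near $\Sigma$ by $z=\mathrm{const}$. Let $K_\cF$ be the dual of its tangent line bundle. Restriction to the leaves identifies $\Omega^{0,1}$ with the rational sections of $K_\cF$, and $\db$ with the derivative along the leaves. Let $M\subset\Omega^{0,1}$ consist of the sections that are regular along every curve of $X$. It is a finite $\cB$-module, and it contains $\cB\,\db\cB$.

Let $C$ be an irreducible curve. At its generic point, let $t$ be an equation for $C$ and let $D_C$ generate the tangent bundle of $\cF$. The curve is \emph{invariant} if $D_Ct$ vanishes on it. For $f=t^ka$ with $a$ regular along $C$,
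\begin{equation}\label{eq:leading}
D_Cf=t^k\left(D_Ca+k\,a\,\frac{D_Ct}{t}\right).
\end{equation}
If $C$ is not invariant and $k\ne0$, the order drops to $k-1$, and the leading coefficient is a fixed nonzero multiple of $a|_C$. If $C$ is invariant, the order does not drop. The coefficient of $t^k$ is then a first-order differential operator applied to $a|_C$, whose kernel has dimension at most one.

\begin{lemma}\label{lemma:cokernel}
The dimension $r$ of $M/\db\cB$ is finite.
\end{lemma}
\begin{proof}
Choose a smooth affine open set $U\subset X$ on which $*$ is regular. For $\bs{V}$ in the subspace given by (H), put $\omega=\bs{V}^\flat$. The form $*(\omega-\ud V^s)$ is closed, is regular on $U$, and has poles of bounded order on $X\setminus U$. The algebraic de Rham cohomology of $U$ has finite dimension~\cite{Grothendieck}. After finitely many linear conditions on $\bs{V}$, the form therefore equals $\ud\phi$ with $\phi$ regular on $U$, and
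\begin{equation}
\omega^{0,1}=\db(V^s-i\phi).
\end{equation}
In particular $\db\phi\in M$. By Eq.~\eqref{eq:leading}, $\phi$ has poles only on invariant curves in $X\setminus U$. Their order is bounded, and at each order the leading coefficient lies in a space of dimension at most one. Finitely many further conditions give $\phi\in\cB$.

The projection $\Omega_{\K_0}\to\Omega^{0,1}$ is onto. This is clear if $\K=\K_0$. Otherwise both spaces have dimension two over $\K_0$, and the projection is injective: a nonzero $(1,0)$-form over $\K_0$ and its conjugate would define $*$, and hence $\rho$, over $\K_0$. Since $M$ is a finite $\cP$-module, there is a nonzero $q\in\cP$ with $qM\subset(q_0\cV^\flat)^{0,1}$. Hence $\db\cB$ contains a subspace of finite codimension in $qM$.

It remains to show that $M/(qM+\db\cB)$ has finite dimension. Write $M(-Z)$ and $\cB(-Z)$ for the elements that vanish on a divisor $Z$. Let $Z_0$ be the sum of the non-invariant components of $\{q=0\}$. If $Z\ge0$ is supported on $\{q=0\}$ and $C$ is one of the components of this set, then $\db$ induces a map
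\begin{equation}
\cB(-Z-Z_0)/\cB(-Z-Z_0-C)\longrightarrow M(-Z)/M(-Z-C).
\end{equation}
Both sides are finitely generated torsion-free modules of rank one on the affine curve $C$. By Eq.~\eqref{eq:leading}, the map is a nonzero differential operator of order at most one. Filter both sides by the order $n$ of the poles at infinity. By Riemann--Roch on $C$, the two dimensions grow linearly in $n$ with the same slope. The map shifts $n$ by a bounded amount and has a kernel of dimension at most one, so its cokernel has finite dimension. We conclude by increasing $Z$ from $0$ to the divisor of $q$, one curve at a time.
\end{proof}

\paragraph{A compactification.}
Take a normal projective closure of $X$ whose boundary supports an ample Cartier divisor, and a resolution $\bX$ that is an isomorphism near $\Sigma$. The pullback $H$ of the divisor is effective, nef and big. Its support $B$ is connected, and we may assume that it has simple normal crossings. The map $Y=\bX\setminus B\to X$ is proper and birational.

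We use standard facts on surfaces from~\cite{Lazarsfeld}, and four facts on foliations of smooth projective surfaces, all found in~\cite{Brunella}.
\begin{enumerate}
\item[(F1)] (Seidenberg, Dulac.) After finitely many blow-ups of singular points, all singularities are \emph{reduced}: the eigenvalues of a local generator are not both zero, and their ratio is not a positive rational. If one is zero, then in formal coordinates the foliation is generated by $s\partial_s+t^{p+1}(1+\nu t^p)^{-1}\partial_t$ with $p\ge1$, whose only formal invariant curves are the axes.
\item[(F2)] (Camacho--Sad.) For a smooth compact invariant curve $C$, the number $C^2$ is the sum of indices $\mu(C,x)$ over the singular points $x\in C$. If $C=\{t=0\}$ and the generator is $\alpha\partial_s+t\beta\partial_t$, the index is the residue of $\beta(s,0)/\alpha(s,0)$.
\item[(F3)] (Jouanolou.) A foliation with infinitely many invariant algebraic curves has a nonconstant rational first integral.
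\item[(F4)] (Miyaoka.) If there is no such first integral, then $K_\cF$ is pseudoeffective.
\end{enumerate}
We choose $\bX$ so that the singularities of $\cF$ are reduced.

\begin{lemma}\label{lemma:transverse}
If a component $C$ of $B$ is not invariant, then $\cF$ has a nonconstant rational first integral.
\end{lemma}
\begin{proof}
By Kodaira's lemma there is an ample divisor $L=kH-E$ with $E\ge0$. Taking $k$ large makes the coefficient $e$ of $C$ in $L$ positive. Note that $H^0(nL)\subset\cB$. Fix a nonzero $\omega_0\in M$.

Take $r+1$ distinct points of $C$, outside a suitable finite set. Through each passes a germ of a leaf, transverse to $C$, with a parameter $t_j$. The residue along each germ is a functional on $M/\db\cB$. So there is a nontrivial relation
\begin{equation}\label{eq:residues}
\sum_jc_j\operatorname{Res}_{t_j=0}\omega=0\quad\text{for all }\omega\in M.
\end{equation}
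Discard the germs with $c_j=0$.

For all large $n$, the sections of $nL$ have arbitrary $e$-jets at the chosen points. By descending induction on the order of the poles, there is a $k_0$ such that elements of $\cB$ realize arbitrary Laurent expansions on the germs modulo $\OO(t_j^{-k_0})$. Now suppose that $\omega\in M$ vanishes to order $k_0$ on every germ. Applying Eq.~\eqref{eq:residues} to $b\omega$ for all $b\in\cB$ shows that $\omega$ vanishes identically on them.

For $a\in H^0(nL)$, it takes $\OO(n)$ linear conditions to make $a\omega_0$ vanish to order $k_0$ on the germs, whereas $h^0(nL)$ grows quadratically. Hence a nonzero $a\in\cB$ vanishes on the germs. So among any $r+1$ of these leaves, one is algebraic, and (F3) applies.
\end{proof}

\begin{lemma}\label{lemma:quadric}
If $\cF$ has a nonconstant rational first integral, then $X\cong Q$, in such a way that $\zeta$ restricts to a biholomorphism $\Sigma\to\PP^1$.
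\end{lemma}
\begin{proof}
Near $\Sigma$ the first integral is a meromorphic function of $z$. After further blow-ups away from $\Sigma$ and a Stein factorization, the leaves lie in the connected fibres of a morphism $\pi:\bX\to R$ onto a curve. The restriction $\pi|_\Sigma$ is holomorphic and nonconstant. Let $L_0,\ldots,L_r$ be general fibres with their points on $B$ removed. They are smooth affine curves. All paths below avoid the exceptional curves of $Y\to X$.

\emph{General fibres are affine lines.} Otherwise each $L_j$ carries a cycle $\gamma_j$ that is nonzero in $H_1(L_j,\C)$, and integration over $\gamma_j$ is a functional on $M/\db\cB$. Choose $a\in\cB$ that vanishes on all the chosen fibres except $L_j$. The map from $L_j$ to its image in $X$ is finite and birational. So the restrictions of $a\cB\,\db\cB$ to $L_j$ include all regular forms that vanish on a certain finite subscheme. Such forms represent every de Rham class of $L_j$. The $r+1$ functionals are therefore independent, a contradiction.

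Thus the fibres of $\pi$ are trees of rational curves, and $B$ has just one horizontal component, a section $C_\infty$. The rational curve $\sigma(L_0)$ is transverse to $\cF$ at its points on $\Sigma$. It dominates $R$, so $R=\PP^1$.

\emph{The degree of $\pi|_\Sigma$ is one.} Otherwise each $L_j$ contains distinct points $p_j,p_j'$ of $\Sigma$. Let $\eta_j$ be a meromorphic form on $\Sigma$ with simple poles at these points only, scaled so that $\int_\Sigma\db a\wedge\eta_j=a(p_j')-a(p_j)$ for smooth $a$. The functionals
\begin{equation}
\omega\longmapsto\int_{p_j}^{p_j'}\omega|_{L_j}-\int_\Sigma\omega\wedge\eta_j
\end{equation}
on $M$ vanish on $\db\cB$, so they satisfy a nontrivial relation with coefficients $c_j$. Test it on $ab\,\db x_1$, where $a\in\cB$ is nonzero and vanishes on every $L_j$, and $b\in\cP$ is arbitrary. The Stone--Weierstrass theorem gives $\sum c_j\eta_j=0$. This is impossible, as the poles are distinct.

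So $\Sigma$ meets each fibre once, at a point where $\pi$ is a submersion. That point lies on a single component, which has multiplicity one. We call it the \emph{marked} component.

\emph{The fibres of $Y\to\PP^1$ are connected.} Otherwise the fibre over $t=0$, say, has a connected component $F$ that misses $\Sigma$. For a polynomial $P$ without constant term, we seek a function $u_P$ on $Y$ that is regular off $F$, with $u_P-P(1/t)$ regular near $F$. The obstruction lies in $H^1(Y,\OO_Y)$. This space has finite dimension, since $Y\to X$ is proper and birational and $X$ is an affine surface. So $u_P$ exists for an infinite-dimensional space of $P$, and $\db u_P\in M$. If $\db u_P=\db a$ with $a\in\cB$, then $u_P-a$ is holomorphic on $\Sigma$, hence constant, and so $P=0$. This contradicts Lemma~\ref{lemma:cokernel}.

Each fibre is a tree, and its parts inside and outside $B$ are both connected. So only one component outside $B$ meets $B$. The other components outside $B$ are complete curves in $Y$, and are contracted in $X$. The marked component is therefore the only curve of $X$ in that fibre.

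\emph{Identification of $X$.} Because the marked components have multiplicity one, all other components of fibres can be blown down. Removing the image of $C_\infty$ leaves a bundle $X'\to\PP^1$ of affine lines, with $\Sigma$ as a smooth section. Every curve of $X$ is a curve of $X'$, and every curve of $X'$ is a curve of $Y$. By normality, $\cB$ is the ring of regular functions on $X'$.

The vertical tangent bundle of $X'$ restricts on $\Sigma$ to $T^{0,1}\Sigma$, which has degree $-2$. So $X'$ is a torsor under $\OO(-2)$. As $H^1(\PP^1,\OO(-2))=\C$, it is either the line bundle itself or the ruled quadric $Q$. By Stone--Weierstrass, some holomorphic form $a\,\ud x_1\wedge\ud x_2$ has a nonzero integral over $\Sigma$. In the line bundle, $\Sigma$ would be homotopic to the zero section, over which this integral vanishes. Hence $X=X'=Q$.
\end{proof}

In the next three lemmas, we assume that $\cF$ has no nonconstant rational first integral. By Lemma~\ref{lemma:transverse}, all components of $B$ are then invariant. Call such a component $C$ \emph{soft} if
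\begin{equation}
\delta(f)=\ord_C(D_Cf)-\ord_Cf
\end{equation}
is unbounded on the set of $f\in\K$ with a pole along $C$. Let $B_0$ be the union of the soft components.

\begin{lemma}\label{lemma:soft}
The intersection form is negative definite on the divisors supported on $B_0$.
\end{lemma}
\begin{proof}
Let $x$ be a singular point of $\cF$ on a soft curve $C$, and use the notation of (F2). Choose $f=t^k(f_0(s)+\cdots)$ with $k<0$ and $\delta(f)\ge1$. Then
\begin{equation}
\frac{\beta(s,0)}{\alpha(s,0)}=-\frac{f_0'(s)}{kf_0(s)}
\end{equation}
has at most a simple pole, with a rational residue. The eigenvalues at $x$ are $\alpha_s(0,0)$ and $\beta(0,0)$. If the first were zero, the second would not be, and the pole would be at least double. Hence $\mu(C,x)$ is the ratio of the eigenvalues. It is rational, so it is nonpositive by (F1).

Suppose that it is zero. Then $C=\{t=0\}$ in the normal form of (F1). Expand any $f$ of order $k<0$ in $\C((s))((t))$. If its leading coefficient is not constant, then $\delta(f)=0$. If it is constant, the terms of $D_Cf$ of degree zero in $s$ have order exactly $k+p$ in $t$. Either way $\delta(f)\le p$, which contradicts softness. Thus all indices on a soft curve are negative.

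A crossing of two soft curves $C$ and $C'$ is a singular point, with reciprocal indices $-\kappa$ and $-1/\kappa$. For a real divisor $Z=\sum z_CC$ on $B_0$, fact (F2) gives
\begin{equation}
Z^2=-\sum_{\text{crossings in }B_0}\left(\sqrt{\kappa}\,z_C-\frac{z_{C'}}{\sqrt{\kappa}}\right)^2+\sum_{\text{other }(C,x)}\mu(C,x)\,z_C^2\le0.
\end{equation}
Since $H^2>0$, we have $B_0\ne B$. As $B$ is connected, each connected component of $B_0$ meets a component of $B$ that is not soft, and this contributes a term to the second sum. If $Z^2=0$, the coefficient in that term vanishes. The first sum then makes all the coefficients vanish.
\end{proof}

By Lemma~\ref{lemma:soft}, there is a rational divisor $E$ on $B_0$ such that $H'=H+E$ is orthogonal to every soft curve. It is effective, since $E\cdot C=-H\cdot C\le0$ for soft $C$. Thus $H'$ is nef and big with support $B$, and we scale it to be integral.

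Let $\cN$ be the set of curves orthogonal to $H'$. Each of them is soft or orthogonal to $H$. So none is a curve of $X$, and none meets $\Sigma$. By the Hodge index theorem, their intersection form is negative definite. It follows that, for nonzero $f\in\K$,
\begin{equation}\label{eq:automatic}
(f)+nH'\ge0\text{ outside }\cN\quad\Longrightarrow\quad(f)+nH'\ge0.
\end{equation}
Indeed, write this divisor as $Z_1-Z_2$, where $Z_1$ and $Z_2$ are effective with no common component. Then $Z_2$ is supported on $\cN$, so $0=(Z_1-Z_2)\cdot Z_2\ge-Z_2^2$, and $Z_2=0$.

\begin{lemma}\label{lemma:count}
For some $m\ge1$, the bundle $K_\cF^{\otimes m}$ has a section $\theta$ that vanishes only on curves in $\cN$.
\end{lemma}
\begin{proof}
For $n\ge1$, let $W_n$ be the space of $f\in\cB$ with $\db f\in H^0(K_\cF+nH')$. Let $C$ be a component of $B$ that is not soft. By definition, the pole of $f\in W_n$ along $C$ exceeds the order allowed by $nH'$ by an amount that is bounded independently of $n$. By Eq.~\eqref{eq:leading}, each order in excess is removed by one linear condition. So a subspace of bounded codimension in $W_n$ satisfies the hypothesis in Eq.~\eqref{eq:automatic}. With Lemma~\ref{lemma:cokernel}, we obtain
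\begin{equation}\label{eq:count}
h^0(K_\cF+nH')\le\dim W_n+r\le h^0(nH')+\OO(1).
\end{equation}

The numbers $h^1(nH')$ are bounded. To see this, write $kH'\sim K_{\bX}+L+E_0$ with $L$ ample and $E_0\ge0$. For $n\ge k$, Kodaira vanishing gives $h^1(nH')\le h^1(E_0,nH')$. The right-hand side is bounded, because $H'$ has nonnegative degree on each component of the fixed curve $E_0$. Also, $h^2(K_\cF+nH')=0$ for large $n$. By Riemann--Roch, Eq.~\eqref{eq:count} now reads $n\,K_\cF\cdot H'\le\OO(1)$. Hence $K_\cF\cdot H'\le0$.

By (F4), there is a Zariski decomposition $K_\cF=Z_++Z_-$, with $Z_+$ nef and $Z_-$ effective and rational. Both parts must be orthogonal to $H'$. The Hodge index theorem then shows that $Z_+$ is numerically trivial.

If $\bX$ has no nonzero holomorphic $1$-form, numerical and linear equivalence agree up to torsion, so a power of $K_\cF$ has a nonzero section. If $\eta$ is a nonzero holomorphic $1$-form, then $\int_Hi\eta\wedge\bar\eta>0$, because $H$ is big. So $\eta$ does not vanish identically on some component of $B$. That component is invariant, so $\eta$ restricts to a nonzero section of $K_\cF$. In either case the divisor of the section is effective and orthogonal to $H'$.
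\end{proof}

\begin{lemma}\label{lemma:torus}
The Riemann surface $\Sigma$ is a torus, and $\cB$ is its ring of trigonometric polynomials.
\end{lemma}
\begin{proof}
The section $\theta$ trivializes a power of the bundle of $(0,1)$-forms on $\Sigma$. Hence $\Sigma=\C/\Lambda$. On the cover $\Sigma_1=\C/m\Lambda$, we may write $\theta=(\psi\,\ud\bar z)^m$, with $\psi$ real-analytic and nowhere zero. Put $D=\psi^{-1}\partial_{\bar z}$.

\emph{A locally finite derivation.} Fix a nonzero $\omega_0\in\Omega^{0,1}$ and let $\varphi=\psi\,\ud\bar z/\omega_0$, so that $\varphi^m\in\K$. The field $\K_1=\K(\varphi,\bar\varphi)$ is Galois over $\K$ and closed under conjugation, and $D$ is a derivation of it. Let $\cB_1$ be the integral closure of $\cB$ in $\K_1$. Its elements are real-analytic on $\Sigma_1$.

The order of $\varphi^m$ along each curve of $X$ is divisible by $m$, so the extension is unramified there. Above any curve $C\notin\cN$, the derivation $D$ is a unit times $D_C$. Hence $D\cB_1\subset\cB_1$. If $C\subset B$ is not in $\cN$, then $D_C$ is tangent to $C$, and this persists in a ramified cover. So $D$ does not increase the order of poles above $C$.

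Therefore $D$ preserves the space of $f\in\cB_1$ whose poles are bounded by $nH'$ above the curves outside $\cN$. Apply Eq.~\eqref{eq:automatic} to the coefficients of the characteristic polynomial of $f$ over $\K$. It shows that the poles are bounded by $nH'$ everywhere on the normalization of $\bX$ in $\K_1$. These spaces thus have finite dimension, and they exhaust $\cB_1$. So $\cB_1$ is spanned by generalized eigenfunctions of $D$.

\emph{The eigenfunctions.} Write $\psi=c+\partial_{\bar z}v$ on $\Sigma_1$, with $c$ constant. If $c=0$, then $Dv=1$. The kernel of $D$ on smooth functions consists of the constants, so every generalized eigenfunction is $e^{\lambda v}$ times a polynomial in $v$. This gives $\ud x_1\wedge\ud x_2\equiv0$, which is false. Hence $c\ne0$.

By Fourier series, an eigenfunction with eigenvalue $\lambda$ is a multiple of
\begin{equation}
f_\lambda=e_{c\lambda}\,e^{\lambda v},
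\end{equation}
where $e_{c\lambda}$ is a character of $\Sigma_1$. There are no Jordan chains, since $(D-\lambda)u=f_\lambda$ would give $\partial_{\bar z}(u/f_\lambda)=\psi$ and so $c=0$. Thus $\cB_1$ has a basis $f_\lambda$, where $\lambda$ runs over a submonoid $\Gamma$ of a lattice, and $f_\lambda f_\mu=f_{\lambda+\mu}$.

By Stone--Weierstrass, some integral $\int_{\Sigma_1}f_\lambda\,\ud f_\mu\wedge\ud f_\nu$ is nonzero. Then $\mu$ and $\nu$ are linearly independent over $\R$. The integrand is $f_{\lambda+\mu+\nu}\,\ud\log f_\mu\wedge\ud\log f_\nu$, which is exact unless $\lambda+\mu+\nu=0$. So $\Gamma$ contains a subgroup of finite index in the lattice, and is itself a group.

The units of $\cB_1$ are the nonzero multiples of the $f_\lambda$. The function $\bar f_\lambda$ is a unit, and its winding numbers show that it is a multiple of $f_{-\lambda}$. Hence $\operatorname{Re}(\lambda v)$ is constant for all $\lambda\in\Gamma$. So $v$ and $\psi$ are constant, and $\K_1$ consists of functions on $\Sigma$ itself. The ring $\cB_1$ is spanned by a group of characters that separates the points of $\Sigma$, so it contains them all.

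\emph{Descent.} The Galois group of $\K_1/\K$ and conjugation generate a finite group acting on $\Spec\cB_1=(\C^*)^2$. Through the logarithms of the moduli of the coordinates, it acts affinely on $\R^2$, and it has a fixed point there. Conjugation acts as $-1$, so that point is the origin. The Galois group thus preserves the compact torus $\Sigma$. It fixes $x_1,\ldots,x_N$, which separate the points of $\Sigma$, so it is trivial. Hence $\cB_1=\cB$.
\end{proof}

{\em Proof of Theorem~\ref{theorem:potentials}.}
By Lemmas~\ref{lemma:quadric} and~\ref{lemma:torus}, it only remains to show that $\K=\K_0$, for then $\cB=\cA$.

In both cases $\Sigma$ is the whole fixed set of $\sigma$. This is clear for the torus. For $X=Q$, Smith's inequality~\cite{Bredon} bounds the total Betti number modulo two of the fixed set by that of $Q$, which is two. The component $\Sigma$ already accounts for this.

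An automorphism of $\K$ over $\K_0$ sends the real function $\rho$ to $\pm\rho$. It commutes with $\sigma$, and so preserves $\Sigma$. It fixes $x_1,\ldots,x_N$, so it is the identity on $\Sigma$, and hence on $X$. \qed

\section{Proof of Theorem~\ref{theorem:components}}\label{appendix:components}

Assume (c). The surface is of spherical or toral type with $\cA=\cP$, so its potentials are in $\cP$. For band-limited $f$, the functions $g(\nabla f,\nabla x_j)$ and $\ud f\wedge\ud x_j/\ud A$ are band-limited. These are the Cartesian components of $\nabla f$ and $J\nabla f$, so (b) holds. Clearly (b) implies (a).

Assume (a) from now on. For $\bs{V}\in\cV$, the form $\ud V^s$ is a closed element of $\cP\,\ud\cP$. As in Lemma~\ref{lemma:cokernel}, it has a primitive in $\K_0$ when $\bs{V}$ lies in a subspace of finite codimension. The primitive has no poles on $\Spec\cA$, because its differential has none. So Theorem~\ref{theorem:potentials} applies. Thus $\K=\K_0$, the surface $X=\Spec\cA$ is $Q$ or $(\C^*)^2$, and $\cF$ and its conjugate are nonsingular.

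\begin{lemma}\label{lemma:jet}
For every nonzero $q\in\cA$ and every $x\in X$, there is a $u\in\cA$ with $\db u\in qM$ and $\ud u(x)\ne0$.
\end{lemma}
\begin{proof}
In the spherical type, make a M\"obius change so that $\zeta(x)=0$. Replacing $q$ by a multiple, we may assume that it vanishes to second order on the line $\zeta=0$. By Section~\ref{section:algorithm}, every $\omega\in qM$ is $\db u$ for some $u\in\cA$. Along that line, $u=u_0+u_1\zeta+\OO(\zeta^2)$ with constants $u_0$ and $u_1$. The line meets $\Sigma$, and the Cauchy--Pompeiu formula gives
\begin{equation}
\int_\Sigma\omega\wedge\frac{\ud\zeta}{\zeta^2}=\pm2\pi i\,u_1.
\end{equation}
By Stone--Weierstrass, this is nonzero for some $\omega\in qM$.

In the toral type, write $q=\sum q_\mu e_\mu$. For a large lattice point $\lambda$, put $u=\sum q_\mu e_{\lambda+\mu}/(\lambda+\mu)$. Then $\db u=qe_\lambda\,\ud\bar z$ and
\begin{equation}
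\partial_zu(x)=-e_\lambda(x)\sum_\mu q_\mu e_\mu(x)\frac{\bar\lambda+\bar\mu}{\lambda+\mu}.
\end{equation}
As a rational function of two independent variables $\lambda$ and $\bar\lambda$, the sum is nonzero, because its terms have distinct poles. So it cannot vanish at all large lattice points.
\end{proof}

\begin{lemma}\label{lemma:nondegenerate}
The tensor $g$ is nondegenerate at every point of $X$, and $\cP=\cA$.
\end{lemma}
\begin{proof}
A field in $\cV$ is a derivation of $\cP$. In characteristic zero, such a derivation preserves the normalization~\cite{Seidenberg}. So it is a regular vector field on $X$.

Fix $x\in X$. The module $M$ is finite over $\cP$, and $\cV^\flat$ spans $\Omega_\K$. So there is a nonzero $q\in\cP$ such that each element of $qM$, as a $(0,1)$-form, equals $\bs{V}^\flat$ for some $\bs{V}\in\cV$. Multiplying $q$ by a polynomial that vanishes at $x$, we also have $\bs{V}(x)=0$.

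Take $u$ from Lemma~\ref{lemma:jet}, and let $\bs{V}^\flat=\db u$. By Eq.~\eqref{eq:dbar}, $V^s=u/2$, so $\nabla u\in\cV$. The field $\bs{W}=\nabla u-\bs{V}\in\cV$ has $\bs{W}^\flat=\partial u$. It is therefore tangent to $\cF$, and
\begin{equation}
g(\bs{W},\bs{W})=0,\qquad \bs{W}^\flat(x)=\ud u(x)\ne0.
\end{equation}
For a degenerate quadratic form in two variables, every isotropic vector lies in the kernel. Hence $g$ is nondegenerate at $x$.

The foliation $\cF$ and its conjugate are the two isotropic line fields of $g$, so they are transverse everywhere. The fields $\bs{W}$ and their conjugates then span every tangent space of $X$.

Finally, the conductor $\{a\in\cA:a\cA\subset\cP\}$ is a nonzero ideal of $\cA$. It is stable under $\cV$, since $(\bs{V}a)b=\bs{V}(ab)-a\bs{V}b$. At a common zero of the conductor, all derivatives of all its elements would vanish. So it has no common zero, and $\cP=\cA$.
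\end{proof}

{\em Proof of Theorem~\ref{theorem:components}.}
In the toral type, $g=a\,\ud z\,\ud\bar z$, where $a$ is a unit of $\cA$ by Lemma~\ref{lemma:nondegenerate}. So $a$ is a multiple of a character. It is positive on $\Sigma$, hence constant, and (c) follows.

In the spherical type, let $w=\overline{\zeta\circ\sigma}$ be the conjugate ruling. By transversality, $w$ restricts on each fibre of $\zeta$ to an unramified map $\C\to\PP^1$. Such a map has degree one, by the Riemann--Hurwitz formula. The same holds with $\zeta$ and $w$ exchanged. So $(\zeta,w)$ embeds $X$ in $\PP^1\times\PP^1$ as the complement of the graph of a M\"obius map.

This graph is invariant under $\sigma$ and misses $\Sigma=\{w=\bar\zeta\}$. It therefore defines an antiholomorphic involution of $\PP^1$ without fixed points. A M\"obius change makes this the antipodal map, and then $X=\{1+\zeta w\ne0\}$. Thus $\cP=\cA$ is spanned by the spherical harmonics of the round metric
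\begin{equation}
g_0=\frac{4\,\ud\zeta\,\ud w}{(1+\zeta w)^2}.
\end{equation}
The ratio $g/g_0$ is regular and nowhere zero on $X$. It is constant on the lines of both rulings, hence constant, and (c) follows.

A closed surface in $\R^3$ has a point of positive curvature, so it is not flat. If its curvature is constant, it is a round sphere by Liebmann's theorem. \qed

\section{Proof of Theorem~\ref{theorem:dense}}\label{appendix:dense}

Let $\Omega=\frac12\,\xi\cdot(\ud\xi\times\ud\xi)$ be the holomorphic area form of $Q$.

\begin{lemma}\label{lemma:approximate}
Let $f$ be a real-analytic diffeomorphism of $\Sph^2$ that is sufficiently close to the identity in $C^\infty$. Then there are polynomial automorphisms $\Phi_k$ of $Q$ with $\zeta\circ\Phi_k\to\zeta\circ f$ in $C^\infty(\Sph^2)$.
\end{lemma}
\begin{proof}
For a function $h$ on $\Sph^2$, put
\begin{equation}
j_h(y)=y+\nabla h\pm i\,y\times\nabla h,
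\end{equation}
with the round gradient, and with the sign chosen so that $j_h(y)$ lies on the fibre of $\zeta$ through $y$. In an affine coordinate $t$ on the fibres, the coefficient of $\Omega$ with respect to $\ud\zeta\wedge\ud t$ is a polynomial in $t$ without zeros, so it depends on $\zeta$ alone. Hence $j_h^*\Omega$ is affine in $h$ and equals its linearization,
\begin{equation}
j_h^*\Omega=(1+\Delta h)\,\ud A.
\end{equation}

For $0\le s\le1$, let $f_s$ be the radial projection of $(1-s)\,\mathrm{id}+sf$. Solve $(1+\Delta h_s)\,\ud A=(f_s^{-1})^*\ud A$ with $h_s$ of mean zero. The embeddings $\iota_s=j_{h_s}\circ f_s$ are real-analytic in both variables and close to the inclusion $\iota_0$. They satisfy $\iota_s^*\Omega=\ud A$ and $\zeta\circ\iota_1=\zeta\circ f$. So they extend to $\Omega$-preserving holomorphic embeddings of a simply connected neighbourhood of $\Sph^2$ in $Q$. Their velocity fields are therefore Hamiltonian.

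The real sphere is totally real and polynomially convex in $\C^3$. For compact submanifolds, this pair of properties is stable under small $C^1$ perturbations~\cite{LW}. So each $\iota_s(\Sph^2)$ has a basis of polynomially convex compact neighbourhoods. By the Oka--Weil theorem and a partition of unity in $s$, we can approximate the Hamiltonians by polynomials that depend continuously on $s$. The approximation is uniform on a fixed neighbourhood of the isotopy, so the flows converge as well.

Every polynomial on $Q$ is a finite sum of multiples of powers $(\bs{c}\cdot\xi)^\ell$ with $\bs{c}\cdot\bs{c}=0$, since these span the harmonic polynomials. The Hamiltonian flow of such a power consists of the polynomial automorphisms
\begin{equation}
\xi\longmapsto\xi+\tau\,\bs{c}\times\xi+\tfrac12\tau^2(\bs{c}\cdot\xi)\,\bs{c},\qquad\tau=\mathrm{const}\cdot(\bs{c}\cdot\xi)^{\ell-1}.
\end{equation}
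By the Lie--Trotter product formula, compositions of these converge to $\iota_1$ uniformly near $\Sph^2$. By Cauchy's estimates, they converge in $C^\infty$ on $\Sph^2$.
\end{proof}

{\em Proof of Theorem~\ref{theorem:dense}.}
It suffices to approximate a real-analytic metric $g$ near the round one. Solutions of the Beltrami equation depend continuously on its coefficient in $C^\infty$~\cite{ES}. So there is a diffeomorphism $f$ near the identity that is conformal from $g$ to the round metric. It is real-analytic by elliptic regularity.

Take $\Phi_k$ from Lemma~\ref{lemma:approximate}. For large $k$, the map $\zeta\circ\Phi_k$ is a diffeomorphism $\Sph^2\to\PP^1$, and the conformal classes that these maps define converge to that of $g$. Let $\alpha_1,\ldots,\alpha_p$ be polynomial $1$-forms that generate the conormal bundle of the fibres of $\zeta\circ\Phi_k$ on $Q$. Then $\sum|\alpha_j|^2$ is a polynomial metric in the $k$th class. Its products with positive polynomials are dense in that class. They are of spherical type, with the components of $\Phi_k$ as generators.

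For any polynomial metric of spherical type on $\Sph^2$, the generators $\xi$ and the coordinates $x$ are polynomials in each other. The algorithm of Section~\ref{section:algorithm} therefore raises the degree by at most a constant factor. \qed

\begin{remark}
\begin{enumerate}
\item Theorem~\ref{theorem:dense} concerns polynomial metrics on a fixed sphere. We have not decided whether a non-round surface in $\R^3$, with its induced metric, can have polynomial potentials for all polynomial tangent fields. By Theorem~\ref{theorem:components}, some of its spheroidal components would fail to be polynomial.
\item Non-algebraic surfaces, non-orientable surfaces and manifolds of higher dimension are not covered.
\item The obstruction is to exactness. It holds for every choice of polynomial basis and for any amount of padding of the degree, but it does not limit the accuracy of approximate methods such as those of~\cite{IG,ONeil}.
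\end{enumerate}
\end{remark}

\end{document}
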